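# A Short Convergence Proof for Hierarchical RBF Networks With Gaussian Convolution Layers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the convergence theorem of Ferrari, Maggioni, and Borghese for hierarchical radial basis function (HRBF) networks. As in their analysis, each layer convolves the current residual with a Gaussian of half the previous scale. Two elementary bounds suffice: a layer at most doubles the residual, and it gains a factor proportional to its scale at the price of one derivative. The original theorem assumes a smooth input with compact support and equibounded derivatives. Here the first assumption alone gives faster than geometric convergence of all derivatives in every $L^p$, and the second alone gives it in $L^\infty$. Convergence for every input in $L^p$, $1\le p<\infty$, follows. As a complement, layers built on complete grids from exact samples are considered. With a fixed ratio of scale to spacing, single grids lack the approximation property. Their hierarchy converges uniformly for bounded, uniformly continuous inputs, if the ratio is at least $\sqrt2$ and the dimension at most 1000.**

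***Index Terms*—Multiscale approximation, quasi-interpolation, radial basis function (RBF) networks, residual correction.**

## I. Introduction

RESIDUAL correction builds an approximation in stages: a coarse model is fitted first, and each finer model is fitted to the remaining error. The HRBF network of Ferrari, Maggioni, and Borghese [1] does this with layers of Gaussians. The main mathematical result of [1] is that, when the layers are modeled as convolutions, the error tends to zero. It is obtained there for one layer in Theorem 3, and for the hierarchy in the Appendix. The argument splits the Gaussian into a central part and a tail, and then solves a recursion which couples all the layers with all the orders of differentiation.

It is shown here that both the splitting and the coupled recursion can be removed. The early layers are simply allowed to double the error, since the mean value theorem, applied to the last few layers, more than repays this loss. The proof takes a few lines, needs weaker hypotheses, and yields a faster rate. It combines two known ideas: multiplying the gains of successive levels [2], and asking only stability of the early levels [3], [4].

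Section II recalls the model and the statement of [1]. Section III contains the whole proof. Section IV is a complement on layers made of Gaussian grids, whose longer estimate is placed in the Appendix. The proof is compared with earlier ones in Section V, and Section VI concludes.

## II. The HRBF Decomposition

For $x\in\mathbb R^D$ and an initial scale $\sigma_1>0$, let

$$g(x;\sigma)=(\pi\sigma^2)^{-D/2}e^{-\|x\|^2/\sigma^2},\qquad \sigma_j=2^{1-j}\sigma_1 ,$$

and write $g_j=g(\cdot;\sigma_j)$ and $G_jf=f*g_j$. The kernel $g_j$ is positive, and

$$\int g_j(t)\,dt=1,\qquad \int(|t_1|+\dots+|t_D|)\,g_j(t)\,dt=\frac{D\sigma_j}{\sqrt\pi}=:\lambda_j. \tag{1}$$

Given an input $s$, layer $j$ outputs $a_j=G_jr_{j-1}$, where the residuals are

$$r_0=s,\qquad r_j=r_{j-1}-G_jr_{j-1}. \tag{2}$$

Thus $r_J=s-\sum_{j=1}^Ja_j$ is the error of the network with $J$ layers. The result of [1] has two parts.

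**(A) One layer** [1, Theorem 3]. For every $s\in L^2$, $G_js\to s$ in $L^2$. If $s$ is $C^\infty$ with compact support, the convergence holds in every $L^p$, $1\le p\le\infty$.

**(B) The hierarchy** [1, Appendix]. Let $s$ be $C^\infty$ with compact support, and let $s$ and all its derivatives be bounded by one constant $M$. Then $r_J$ and each of its derivatives tend to zero in every $L^p$, at an asymptotically geometric rate.

The hypotheses of (B) need a comment. A common bound on the derivatives forces $s$ to equal its Taylor series about any point, so that compact support leaves only $s=0$. No use is made of this degeneracy. The two hypotheses will be treated separately, and each then describes a large class.

## III. Convergence of the Decomposition

### A. Smooth Inputs

Fix $1\le p\le\infty$ and put $|f|_n=\max_{|\alpha|=n}\|\partial^\alpha f\|_p$.

*Theorem 1:* Let $n\ge0$ and $0\le m\le J$. Let $s\in C^{n+m}$, with all derivatives of orders $0,\dots,n+m$ bounded and in $L^p$. Then

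$$|r_J|_n\le 2^{J-m}\,\lambda_{J-m+1}\cdots\lambda_J\,|s|_{n+m}. \tag{3}$$

*Proof:* Since $g_j$ has unit mass,

$$f-G_jf=\int\big(f-f(\cdot-t)\big)\,g_j(t)\,dt .$$

The $L^p$ norm of $f-f(\cdot-t)$ is at most $2|f|_0$. Integrating the gradient along a segment shows that it is also at most $(|t_1|+\dots+|t_D|)\,|f|_1$. Derivatives commute with $G_j$, so Minkowski's inequality and (1) give

$$|r_j|_k\le2\,|r_{j-1}|_k,\qquad |r_j|_k\le\lambda_j\,|r_{j-1}|_{k+1}. \tag{4}$$

Use the second bound for the last $m$ layers, and the first for the other $J-m$. ■

*Corollary 1:* Let $s\in C^\infty$ and $n\ge0$.

1) If $s$ has compact support, then $|r_J|_n=O(2^{-(m-1)J})$ for every fixed $m\ge2$ and every $1\le p\le\infty$.

2) If $s$ and all its derivatives are bounded by $M$, then for $p=\infty$,
$$|r_J|_n\le M\lambda_1^J\,2^{-J(J-1)/2}.$$

*Proof:* For 1), keep $m$ fixed in (3); each of the $m$ factors $\lambda_j$ is $O(2^{-J})$. For 2), take $m=J$. ■

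This proves (B), with a rate faster than any geometric one. The choice $m=2$ also shows that two derivatives are enough for the geometric rate $2^{-J}$.

### B. Inputs Without Smoothness

The next theorem contains (A) and extends it to the hierarchy. The extension uses the following identity, valid for any linear operators $P_1,\dots,P_J$:

$$(I-P_J)\cdots(I-P_1)=I-\sum_{j=1}^J(I-P_J)\cdots(I-P_{j+1})P_j. \tag{5}$$

Indeed, with $T_j=(I-P_J)\cdots(I-P_{j+1})$ and $T_J=I$, the $j$th summand is $T_j-T_{j-1}$.

*Theorem 2:* Let $s\in L^p$ with $1\le p<\infty$, or let $p=\infty$ and $s$ be bounded and uniformly continuous. Then $\|s-G_Js\|_p\to0$ and $\|r_J\|_p\to0$.

*Proof:* The function $\omega(t)=\|s-s(\cdot-t)\|_p$ is bounded and tends to zero with $t$. For $p=\infty$ this is the hypothesis. For $p<\infty$ it is clear for continuous, compactly supported functions, and follows in general by density. Hence, by dominated convergence,

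$$\|s-G_Js\|_p\le\int\omega(\sigma_Jt)\,g(t;1)\,dt\to0. \tag{6}$$

This is the classical approximate identity argument [5], and it proves (A).

For the hierarchy, let $\psi_k$ be the residual left when $g(\cdot;2^k)$ is passed through $k$ layers of scales $2^{k-1},\dots,1$. Then $\int\psi_0=1$, and $\int\psi_k=0$ for $k\ge1$. With $P_j=G_j$, the $j$th summand in (5) is convolution with $\sigma_J^{-D}\psi_{J-j}(\cdot/\sigma_J)$. Therefore

$$r_J=\int\big(s-s(\cdot-\sigma_Jt)\big)\sum_{k=0}^{J-1}\psi_k(t)\,dt. \tag{7}$$

By scaling, the second derivatives of $g(\cdot;2^k)$ have $L^1$ norm $O(4^{-k})$. The last two scales in the definition of $\psi_k$, $k\ge2$, are always 2 and 1. So Theorem 1, with $p=1$, $n=0$, and $m=2$, gives $\|\psi_k\|_1=O(2^k4^{-k})$. Thus $\Psi=\sum_k|\psi_k|$ is integrable, and

$$\|r_J\|_p\le\int\omega(\sigma_Jt)\,\Psi(t)\,dt\to0. \qquad ■ \tag{8}$$

Sobolev and local variants are mentioned in [1]. Convergence in $W^{n,p}$, for $s\in W^{n,p}$ and $p<\infty$, follows by applying Theorem 2 to each weak derivative. For the local variant, note that (6) and (8) remain valid with all norms taken over a compact set $B$. Hence, for bounded measurable $s$, both errors tend to zero in $L^p(B)$ when $p<\infty$. They do so uniformly on $B$ if $s$ is continuous at each point of $B$.

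## IV. Application to Gaussian Grids

In a network, the convolution is replaced by a sum over a grid of spacing $h_j=\sigma_j/\rho$, where $\rho$ is fixed ($\rho=1.465$ in [1]). For a complete grid and exact samples, the layer is

$$Q_jf(x)=h_j^D\sum_{y\in h_j\mathbb Z^D}f(y)\,g_j(x-y). \tag{9}$$

### A. A Single Grid

It is remarked in [1] that (A) carries over to grids. This is true if the spacing tends to zero with the scale $\sigma$ held fixed. For continuous, compactly supported $s$, (9) is then a Riemann sum of the continuous $L^p$-valued function $y\mapsto s(y)g(\cdot-y;\sigma)$. It converges to $s*g(\cdot;\sigma)$, which is close to $s$ for small $\sigma$ by Theorem 2.

With $\rho$ fixed, however, the statement is false. This saturation is well known [6], [7], and a proof is included for completeness. Let $V_j$ be the closed span in $L^2$ of the Gaussians in (9).

*Theorem 3:* Fix $\rho>0$. If $f_j\in V_j$ and $f_j\to s$ in $L^2$ along a sequence $j\to\infty$, then $s=0$.

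*Proof:* Write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, so that $\hat g_j(\xi)=e^{-\sigma_j^2\|\xi\|^2/4}$. With $e_1$ the first coordinate vector, the identity

$$\hat f(\xi+2\pi e_1/h_j)=e^{-\pi^2\rho^2-\pi\rho\sigma_j\xi_1}\,\hat f(\xi)$$

holds for each Gaussian of the grid, and hence almost everywhere for each $f\in V_j$. Take $f=f_j$ and restrict $\xi$ to a ball. The right side tends in $L^2$ to $e^{-\pi^2\rho^2}\hat s$. The left side tends to zero, because $\hat f_j\to\hat s$ in $L^2$ and the shifted ball recedes to infinity. So $\hat s$ vanishes on every ball. ■

### B. The Hierarchy of Grids

Stacking the grids removes this obstruction. Let $\tilde r_0=s$ and $\tilde r_j=\tilde r_{j-1}-Q_j\tilde r_{j-1}$.

*Theorem 4:* Let $\rho\ge\sqrt2$ and $D\le1000$. If $s$ is bounded and uniformly continuous, then $\tilde r_J\to0$ uniformly. If, moreover, $s\in C^2$ has bounded first and second derivatives, then

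$$\|\tilde r_J\|_\infty\le(0.8)^J\Big(\|s\|_\infty+8\sigma_1^2\sum_{i=1}^D\|\partial_i^2s\|_\infty\Big). \tag{10}$$

The proof, given in the Appendix, rests on the same balance as Theorem 1. Up to small terms, a layer at most triples the second derivatives, while $\sigma_j^2$ is divided by four.

## V. Discussion

### A. Comparison With the Original Proof

In the present notation, the proof in [1] is based on a bound of the form

$$|r_j|_k\le\delta_j\,|r_{j-1}|_{k+1}+K\,|r_{j-1}|_k\qquad(p=\infty),$$

where $\delta_j$ is a cutoff radius and $K<1$ comes from the tail of the Gaussian. Both terms are present at every layer. After $J$ layers, $J+1$ orders of differentiation have therefore entered, and a common bound on them is used to close the recursion.

In (4) the two terms are alternatives, and only one is used at each layer. No radius is chosen and no tail is estimated. Only one order of differentiation of $s$ appears in (3), so no common bound is needed, and all values of $p$ are treated at once.

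### B. Relation to Other Work

For $p=2$, convergence is immediate from the formula $\hat r_J=\hat s\prod_j(1-\hat g_j)$. No simplification of that special case, or of the classical step (6), is claimed. This product is used by Hubbert and Levesley [8], who obtain uniform rates for periodic functions of one variable by estimating Fourier series, and in [9] for Laplacian pyramids. Pointwise bounds on the product do not by themselves give convergence in $L^1$, which is part of (B).

The closest argument is that of Sharon, Cohen, and Wendland [3, Theorem 4.1] for moving least squares. They use stability at all levels but the last. At the last they use an error estimate derived from polynomial reproduction, and convergence follows if the scales decrease fast enough. This pattern corresponds to $m=1$ in (3), which just fails to converge when scales are halved. Taking gains from several levels, as in Narcowich, Schaback, and Ward [2], makes the first-order bound sufficient. Leeb [4] also bounds the early layers by a factor of two, in an analysis on finite data sets.

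That residual correction can make a nonconvergent quasi-interpolant on regular grids converge is known from Franz and Wendland [10]. For Gaussian grids, [11] treats periodic functions with $D=1$ and $\rho=\sqrt2$. Its estimate has a geometrically decreasing part and a very small remainder which grows with the level. Theorem 4 provides an elementary bound with no such remainder.

## VI. Conclusion

The convergence theorem of [1] follows from the two inequalities in (4), under weaker hypotheses and with a faster rate. A similar balance gives uniform convergence on complete grids for $\rho\ge\sqrt2$ and $D\le1000$. The estimation of weights from scattered data and the omission of units below a threshold lie outside the convergence theorem of [1], and they are not treated here.

## Appendix: Convergence on Complete Grids

Theorem 4 is proved here. All norms are supremum norms. Let $C_b^2$ be the space of $C^2$ functions which are bounded together with their first and second derivatives. Each $Q_j$ maps bounded functions into $C_b^2$. Put

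$$N_j(f)=\|f\|+8\sigma_j^2\sum_i\|\partial_i^2f\|.$$

Estimate (10) follows by iteration from

$$N_{j+1}(f-Q_jf)\le0.8\,N_j(f),\qquad f\in C_b^2. \tag{11}$$

To prove (11), rescale so that $\sigma_j=\sqrt2$, and write $Q=Q_j$. The spacing is then $h=\sqrt2/\rho\le1$, and the Gaussian is a product of standard normal densities $\phi$.

*Sampled moments.* For $x\in\mathbb R$ and $0\le n\le4$, let $F_n(z)=z^n\phi(z)$. Poisson summation gives

$$\mu_n(x):=h\sum_{y\in h\mathbb Z}F_n(y-x)=\sum_{\nu\in\mathbb Z}\hat F_n(2\pi\nu/h)\,e^{-2\pi i\nu x/h}.$$

Here $|\hat F_n(\xi)|=|H_n(\xi)|e^{-\xi^2/2}$, where $H_0,\dots,H_4$ are

$$1,\quad \xi,\quad \xi^2-1,\quad \xi^3-3\xi,\quad \xi^4-6\xi^2+3.$$

For $|\xi|\ge2\pi$, it follows that $|\hat F_n(\xi)|\le\xi^4e^{-\xi^2/2}$, and this bound decreases with $|\xi|$. The terms $\nu=0$ are the normal moments $1,0,1,0,3$. Hence each $\mu_n(x)$ differs from the corresponding moment by at most

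$$2\sum_{\nu\ge1}(2\pi\nu)^4e^{-2\pi^2\nu^2}<\varepsilon:=10^{-5}.$$

(The contribution of $\nu=1$ is below $8.4\cdot10^{-6}$, and consecutive terms have ratio at most $16e^{-6\pi^2}$.)

*One variable.* Let $a=\|f\|$ and $b=\|f''\|$. Taylor's formula with step 2 gives $\|f'\|\le a+b$. Insert the expansion

$$f(y)=f(x)+f'(x)(y-x)+R,\qquad |R|\le\tfrac12b\,(y-x)^2,$$

into the sums for $Qf(x)$ and $(Qf)''(x)$. Since $\phi''(z)=(z^2-1)\phi(z)$,

$$\begin{aligned}
|f-Qf|&\le|\mu_0-1|\,a+|\mu_1|(a+b)+\tfrac12\mu_2\,b\\
&\le2\varepsilon a+0.501\,b,\\
|(Qf)''|&\le|\mu_2-\mu_0|\,a+|\mu_3-\mu_1|(a+b)+\tfrac12(\mu_4+\mu_2)\,b\\
&\le4\varepsilon a+2.001\,b.
\end{aligned} \tag{12}$$

*Several variables.* Now let $a=\|f\|$ and $b=\sum_i\|\partial_i^2f\|$. The operator $Q$ is the product of commuting operators $Q^{(1)},\dots,Q^{(D)}$, each acting on one coordinate with norm at most $1+\varepsilon$. Since $D\varepsilon\le0.01$, any product of distinct factors has norm below $1.011$. Moreover, $\partial_i$ commutes with $Q^{(l)}$ for $l\ne i$, and

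$$I-Q=\sum_iQ^{(1)}\cdots Q^{(i-1)}(I-Q^{(i)}).$$

Applying (12) in each coordinate and summing gives

$$\begin{aligned}
\|f-Qf\|&\le1.011\,(0.02\,a+0.501\,b)\le0.03\,a+0.51\,b,\\
\sum_i\|\partial_i^2Qf\|&\le1.011\,(0.04\,a+2.001\,b)\le0.05\,a+2.03\,b.
\end{aligned}$$

Since $8\sigma_j^2=16$ and $8\sigma_{j+1}^2=4$,

$$\begin{aligned}
N_{j+1}(f-Qf)&\le0.03\,a+0.51\,b+4\,(0.05\,a+3.03\,b)\\
&=0.23\,a+12.63\,b\le0.8\,(a+16\,b).
\end{aligned}$$

This is (11).

*Uniformly continuous inputs.* For bounded $s$, termwise differentiation of (9) gives $N_{j+1}(Q_js)\le C\|s\|$, where $C$ is independent of $j$ by scaling. Apply (5) with $P_j=Q_j$, and then (11) to each summand:

$$\|\tilde r_J\|\le\|s\|+\sum_{j=1}^J(0.8)^{J-j}\,C\|s\|\le(1+5C)\|s\|.$$

Now let $s$ be bounded and uniformly continuous, and write $s=G_ks+(s-G_ks)$. The first part lies in $C_b^2$, so its residuals tend to zero by (10). By linearity,

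$$\limsup_{J\to\infty}\|\tilde r_J\|\le(1+5C)\,\|s-G_ks\|.$$

The right side tends to zero as $k\to\infty$, by (6). ■

## References

[1] S. Ferrari, M. Maggioni, and N. A. Borghese, "Multiscale approximation with hierarchical radial basis functions networks," *IEEE Trans. Neural Networks*, vol. 15, no. 1, pp. 178–188, 2004.

[2] F. J. Narcowich, R. Schaback, and J. D. Ward, "Multilevel interpolation and approximation," *Appl. Comput. Harmon. Anal.*, vol. 7, pp. 243–261, 1999.

[3] N. Sharon, R. S. Cohen, and H. Wendland, "On multiscale quasi-interpolation of scattered scalar- and manifold-valued functions," *SIAM J. Sci. Comput.*, vol. 45, no. 5, pp. A2458–A2482, 2023.

[4] W. Leeb, "Properties of Laplacian pyramids for extension and denoising," arXiv:1909.07974, 2019.

[5] Y. Katznelson, *An Introduction to Harmonic Analysis*. New York: Wiley, 1968.

[6] V. Maz'ya and G. Schmidt, *Approximate Approximations*. Providence, RI: Amer. Math. Soc., 2007.

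[7] C. de Boor, R. A. DeVore, and A. Ron, "Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$," *Trans. Amer. Math. Soc.*, vol. 341, pp. 787–806, 1994.

[8] S. Hubbert and J. Levesley, "Convergence of multilevel stationary Gaussian convolution," arXiv:1711.10803, 2017.

[9] Á. Fernández, N. Rabin, D. Fishelov, and J. R. Dorronsoro, "Auto-adaptative Laplacian pyramids for high-dimensional data analysis," arXiv:1311.6594, 2013.

[10] T. Franz and H. Wendland, "Multilevel quasi-interpolation," *IMA J. Numer. Anal.*, vol. 43, 2023.

[11] S. Hubbert and J. Levesley, "Convergence of multilevel stationary Gaussian quasi-interpolation," arXiv:1609.02457, 2016.
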